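# PRODUCT FORM OF THE MATRIX CHERNOFF BOUND FOR INFORMATION MATRICES OF RANDOM DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sum of independent positive semidefinite $k\times k$ random matrices, each of trace at most one, whose mean has norm at most $\lambda$, where $\lambda\ge1$. The matrix Chernoff inequality places the sum within distance $t$ of its mean with probability at least $1-2kp$, where $p$ is the Chernoff bound for the upper tail of a Poisson variable. This is void once $kp\geq1/2$. We prove that, for all $k$ and $t$, the sum is within $t+C\sqrt{\lambda+t}$ of its mean with probability at least $e^{-kp}$. The result is optimal throughout its range up to the value of the absolute constant $C$, and it interpolates between matrix concentration and the Kadison–Singer bound. It determines the worst-case chance that a Poisson design drawn from a $D$-optimal measure reproduces the optimal information matrix. It also shows that an independent sample from this measure can be repaired by moving a fraction of its points that is exponentially small in the number of observations per parameter. One-sided product bounds for Poisson designs hold with no shift. Finally, starting from a recent small-ball estimate of Akbas and Sra, we prove a Šidák-type inequality, with a constant shift, for the norm of any centred Gaussian symmetric matrix.

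## 1. Introduction

Consider the regression model

$$y_i=\sum_{j=1}^k\beta_jf_j(x_i)+\zeta_i,\qquad i=1,\dots,n, \tag{1.1}$$

with uncorrelated centred errors of equal variance. The points $x_i$ lie in a compact metric space $X$, and the row $f=(f_1,\dots,f_k)$ consists of linearly independent continuous functions. A design, viewed as a finite measure $\mu$ on $X$, is judged by its *information matrix*

$$M(\mu)=\int f(x)^\top f(x)\,\mu(\mathrm dx).$$

A probability measure $\xi$ that maximises $\det M$ is called *D-optimal*.

For experiments in which the points cannot be placed at will, Molchanov and Zuyev [16] introduced *Poisson designs*. The points form a Poisson process $\Pi$, and only its intensity measure $\mu$ is chosen. They proved that

$$\mathbf E\det M(\Pi)=\det M(\mu), \tag{1.2}$$

so that $n\xi$ is the best intensity of mass $n$ for the expected determinant.

Identity (1.2) says little about the design that is actually obtained. Take the *saturated model*, in which $X$ has $k$ points and the $f_j$ are their indicators. Then $M(\Pi)$ is diagonal, with independent Poisson entries of mean $\lambda=n/k$. It is non-singular only with probability $(1-e^{-\lambda})^k$, so for fixed $\lambda$ the expectation in (1.2) comes from exponentially rare outcomes. This raises two questions about a general model. How likely is a random design to be nearly as informative as the measure from which it was drawn? How many points must be placed deliberately to make this certain? We show that the saturated model, where both answers are elementary, is essentially the worst case.

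By the Kiefer–Wolfowitz theorem [13], a change of basis turns these questions into questions about independent random symmetric $k\times k$ matrices $W_1,\dots,W_n$ that satisfy

$$W_i\succeq0,\qquad \operatorname{tr}W_i\le1,\qquad \sum_i\mathbf EW_i\preceq\lambda I,\qquad\lambda\ge1. \tag{1.3}$$

Write $\|\cdot\|$ for the operator norm, and put

$$S=\sum_i(W_i-\mathbf EW_i),\qquad \ell(t)=(\lambda+t)\log(1+t/\lambda)-t .$$

Thus $e^{-\ell(t)}$ is the Chernoff bound for a deviation $t$ of a Poisson variable with mean $\lambda$.

Two regimes are well understood. The matrix concentration inequalities of Rudelson [18], Ahlswede and Winter [1] and Tropp [20] lead to

$$\mathbf P\{\|S\|\le t\}\ge1-2k\,e^{-\ell(t)}. \tag{1.4}$$

This is informative only if $\ell(t)>\log 2k$, which accounts for the sample size $k\log k$ in randomised least squares, see *e.g.* [10]. At the other end, the solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava [15] and its extensions [4, 8, 14] show that deviations of order $\sqrt\lambda$ occur with positive probability in every dimension.

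Between these regimes, the best general estimate known to us is due to Akbas and Sra [3], and builds on their proof of the matrix Spencer conjecture [2]. For independent uniform signs $\chi_i$ and symmetric matrices $B_i$ it reads

$$\mathbf P\Big\{\Big\|\sum_i\chi_iB_i\Big\|<r\Big\}\ge\exp\Big(-\frac{C_0}{r^2}\sum_i\operatorname{tr}B_i^2\Big)
\quad\text{if}\quad r^2\ge C_0\max\Big(\Big\|\sum_iB_i^2\Big\|,\ \max_i\operatorname{tr}B_i^2\Big), \tag{1.5}$$

where $C_0$ is an absolute constant. In the normalisation (1.3) the exponent can be of order $k\lambda/r^2$, so it decays only polynomially in $r$.

Our main result, Theorem 3.1, replaces the union bound in (1.4) by a product. Under (1.3), for every $t\ge0$,

$$\mathbf P\big\{\|S\|\le t+C\sqrt{\lambda+t}\,\big\}\ \ge\ \exp\big(-k\,e^{-\ell(t)}\big)\ \ge\ \big(1-e^{-\ell(t)}\big)^k. \tag{1.6}$$

At $t=0$ this is a two-sided Kadison–Singer bound, and for large $t$ it gives (1.4) up to the shift. In between it is much stronger than (1.5) where both apply. For instance, if $k$ is large, $\lambda\ge\log k$ and the permitted deviation is $\sqrt{\lambda\log k}$, the exponent $k/\log k$ is replaced by $k^{1-c}$ with an absolute $c>0$.

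The saturated model shows that (1.6) is optimal for all $k$, $\lambda$ and $t$, apart from the value of $C$. Neither the shift nor the restriction on the traces can be dropped. Our constant is large, and we have not tried to reduce it.

The proof rests on the function $\det(I-e^H)$, restricted to negative definite $H$. Far from the boundary of this cone it behaves like $1-\operatorname{tr}e^H$, which produces the Chernoff exponent. Near the boundary it behaves like the determinant in (1.2). We use it as a barrier, in the spirit of [6], while the summands are inspected in turn. The few dangerous summands are deferred and treated together at the end by the method of [15].

This two-stage scheme is borrowed from Beck's work on the Lovász local lemma [7]. Discarding summands to restore concentration is also familiar from sparse random graphs [11]. For general random vectors, a barrier is used in [9] (Prop. B.1) to discard a fraction of the sample, with a one-sided bound that is polynomial in the reciprocal of this fraction.

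Section 2 prepares the two barrier estimates. Inequality (1.6) is proved and illustrated in Section 3. Section 4 gives a nonlinear counterpart of (1.2), answers the two design questions and establishes optimality. Section 5 proves the analogue of (1.6) for centred Gaussian symmetric matrices, with no positivity or trace assumptions. Only that section relies on (1.5).

## 2. Barriers in the space of matrices

All matrices are real. For a symmetric matrix $H$ put

$$Z(H)=\begin{cases}\det(I-e^H),&H\prec0,\\0,&\text{otherwise.}\end{cases}$$

The function $Z$ is continuous, takes values in $[0,1]$ and is non-increasing in the semidefinite order. For $H\prec0$ define

$$\Phi(H)=-\log Z(H),\qquad G(H)=(e^{-H}-I)^{-1}\succ0 .$$

**Lemma 2.1.** *Let $H\prec0$ and $0\preceq A\preceq I$. On the half-line where $H+sA\prec0$, the function $\varphi(s)=\Phi(H+sA)$ is non-decreasing and convex, and $\varphi'(s)=\operatorname{tr}(G(H+sA)A)$. Moreover, for every real $s$,*

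$$Z(H+sA)\ge Z(H)\big(1-(e^s-1)\operatorname{tr}(G(H)A)\big). \tag{2.1}$$

*Proof.* The derivative of $-\log(1-e^x)$ is the positive increasing function $g(x)=(e^{-x}-1)^{-1}$, which gives the formula for $\varphi'$. In an eigenbasis of $H+sA$, with eigenvalues $h_a$, we have

$$\varphi''(s)=\sum_{a,b}g[h_a,h_b]\,A_{ab}^2\ge0,$$

where $g[x,y]$ is the divided difference. Since the exponential is convex and $e^{-x}=1+1/g(x)$,

$$g[x,y]=g(x)g(y)\frac{e^{-y}-e^{-x}}{x-y}\le g(x)g(y)\frac{e^{-x}+e^{-y}}2=g(x)g(y)+\frac{g(x)+g(y)}2 .$$

Write $G=G(H+sA)$. As $G^{1/2}AG^{1/2}\succeq0$ and $A^2\preceq A$, it follows that

$$\varphi''\le\operatorname{tr}(GAGA)+\operatorname{tr}(GA^2)\le(\varphi')^2+\varphi'.$$

Hence $z=e^{-\varphi}$ satisfies $z''\ge z'$, which means that $z$ is a convex function of $e^s$. On the half-line, (2.1) is the tangent inequality at $e^s=1$. If the half-line has a finite end point, then $z$ vanishes there. The right-hand side of (2.1) is therefore non-positive at that point and beyond it. □

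Inequality (2.1) is a determinantal relative of the Golden–Thompson step in [1].

The second barrier is that of [15]. Up to constants, the next lemma is a special case of (1.5), and the weight $\det(R^2I-V^2)$ in its proof also appears in [3, 14]. We derive the lemma directly from [15] by following the values of the polynomials as well as their roots, an idea that goes back to Gurvits [12].

**Lemma 2.2.** *Let $B_1,\dots,B_m\succeq0$ have traces at most one, and let $Q=\sum_iB_i\preceq\Lambda I$ with $\Lambda\ge1$. If $R\ge8\sqrt\Lambda$, then $V=\sum_i\chi_iB_i$ satisfies*

$$\mathbf P\{\|V\|<R\}\ge\exp(-32m/R^2).$$

*Proof.* A real polynomial $p$ is *real stable* if it does not vanish when all its arguments have positive imaginary parts. The operators $1-\partial_j$ preserve this property ([15], Cor. 3.8). A real point $v$ is *above the roots* of $p$ if $p(v+u)>0$ for all $u\ge0$. Put $p^+(v)=p(v)$ at such points and $p^+(v)=0$ elsewhere.

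Let $p$ be real stable, let $v$ be above its roots, and put $\phi=\partial_j\log p(v)$. We use three facts.

(a) If $s\phi>-1$, then $p(v+se_j)\ge p(v)(1+s\phi)$. Indeed, this restriction of $p$ is real-rooted, so it equals $p(v)\prod_l(1+sr_l)$ with $r_l>0$ and $\sum_l r_l=\phi$.

(b) For all $u\ge0$ we have $\partial_j\log p(v+u)\le\phi$ ([15], Lem. 5.7).

(c) If $\delta>0$ and $\phi\le1-1/\delta$, then $v+\delta e_j$ is above the roots of $q=(1-\partial_j)p$, and $\partial_i\log q(v+\delta e_j)\le\partial_i\log p(v)$ for all $i$ ([15], Lems. 5.9 and 5.10).

In the situation of (c), facts (a) and (b) give

$$q(v+\delta e_j)\ge p(v)(1+\delta\phi)(1-\phi)\ge p(v). \tag{2.2}$$

Furthermore, whatever the value of $\phi$,

$$p^+(v-2e_j)\ge p(v)-2\partial_jp(v). \tag{2.3}$$

This is trivial if $\phi\ge1/2$. Otherwise (b) allows us to apply (a) with $s=-2$ at every point $v+u$, $u\geq0$. So $v-2e_j$ is above the roots, and (2.3) follows.

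Now consider the real stable polynomials in $3m$ variables

$$P(x,y,z)=\det\Big(RI+Q+\sum_i(x_i+z_i)B_i\Big)\det\Big(RI+Q+\sum_i(y_i+z_i)B_i\Big),$$

$$P_j=\prod_{i>j}(1-\partial_{z_i})P,\qquad j=0,\dots,m .$$

Put $\rho=8/R\le1$ and $\delta=1+\rho$, so that $\rho Q\preceq RI/2$. The point with $x=y=0$ and all $z_i=-\delta$ is above the roots of $P$. At this point

$$\partial_{z_i}\log P=2\operatorname{tr}\big((RI-\rho Q)^{-1}B_i\big)\le4/R\le1-1/\delta .$$

Apply (c) and (2.2) to each variable $z_i$ in turn. If $k$ is the size of the matrices, we obtain

$$P_0^+(0)\ge\det(RI-\rho Q)^2\ge R^{2k}\exp(-4\rho\operatorname{tr}Q/R)\ge R^{2k}\exp(-32m/R^2). \tag{2.4}$$

Let $v_j$ be the random point with $(x_i,y_i)=(-1-\chi_i,-1+\chi_i)$ for $i\le j$ and all other coordinates zero. Since

$$P_j(v)=\int_0^\infty e^{-s}P_{j-1}(v+se_{z_j})\,\mathrm ds,$$

a point above the roots of $P_{j-1}$ is also above the roots of $P_j$. Moreover, $\partial_{z_j}P_j=(\partial_{x_j}+\partial_{y_j})P_j$. Averaging (2.3) over the directions $x_j$ and $y_j$ therefore yields

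$$\mathbf E\big[P_j^+(v_j)\mid\chi_1,\dots,\chi_{j-1}\big]\ge P_{j-1}^+(v_{j-1}).$$

Thus $\mathbf EP^+(v_m)\ge P_0^+(0)$.

Suppose that $v_m$ is above the roots of $P$. Then the matrices $RI\pm V+sQ$ are non-singular for all $s\ge0$. They are positive definite for $s=1$, hence also for $s=0$. So $\|V\|<R$ and $P(v_m)=\det(R^2I-V^2)\le R^{2k}$. Consequently $\mathbf EP^+(v_m)\le R^{2k}\,\mathbf P\{\|V\|<R\}$, and (2.4) completes the proof. □

We pass from signs to general distributions by repeated halving, a standard device in applications of [15], see *e.g.* [4].

**Proposition 2.3.** *There is an absolute constant $C_1$ with the following property. If $W_1,\dots,W_m\succeq0$ are independent, $\operatorname{tr}W_i\le1$ and $\sum_i\mathbf EW_i\preceq\Lambda I$ with $\Lambda\ge1$, then*

$$\mathbf P\Big\{\Big\|\sum_i(W_i-\mathbf EW_i)\Big\|\le C_1\sqrt\Lambda\Big\}\ge e^{-m/\Lambda}.$$

*Proof.* For each $i$ take $2^N$ independent copies of $W_i$. Pair the copies, retain one from each pair by tossing a fair coin, and repeat until one copy is left. Let $Y_j$ be $2^{-j}$ times the sum of all matrices present when $2^j$ copies of each $W_i$ remain. Then $Y_0$ is distributed as $\sum_iW_i$. Also $\mathbf EY_N=\sum_i\mathbf EW_i$, and the event $\|Y_N-\mathbf EY_N\|\le1$ has probability tending to one as $N\to\infty$.

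The passage from $j$ to $j-1$ involves $2^{j-1}m$ pairs $(W,W')$, and

$$Y_{j-1}-Y_j=2^{-j}\sum\chi\,(W-W'),$$

with an independent sign $\chi$ for each pair. Put $D=200$ and suppose that $\|Y_j\|\le D^2\Lambda$. The block diagonal matrices $(W\oplus W')/2$ have traces at most one, and their sum has norm at most $2^jD^2\Lambda$. Apply Lemma 2.2 to them with $R=8D\,2^{3j/4}\sqrt\Lambda$. It shows that

$$\|Y_{j-1}-Y_j\|\le2^{2-j}R=32D\,2^{-j/4}\sqrt\Lambda \tag{2.5}$$

with conditional probability at least $\exp\big(-2^{-j/2}m/(4D^2\Lambda)\big)$.

The bounds (2.5) for $j\geq1$ add up to less than $170D\sqrt\Lambda$. So if $\|Y_N-\mathbf EY_N\|\le1$ and (2.5) held in all earlier rounds, then $\|Y_j\|\le(2+170D)\Lambda\le D^2\Lambda$, as was supposed. Multiplying the conditional probabilities and letting $N\to\infty$ proves the claim with $C_1=D^2$. □

## 3. General product theorem and examples

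**Theorem 3.1.** *There is an absolute constant $C\geq1$ such that, for all independent $k\times k$ random matrices satisfying* (1.3) *and all $t\ge0$,*

$$\mathbf P\big\{\|S\|\le t+C\sqrt{\lambda+t}\,\big\}\ge\exp\big(-k\,e^{-\ell(t)}\big).$$

The exponent in Proposition 2.3 is proportional to the number of summands. The next result, which is the main step, shows that we need to apply that proposition to very few of them.

**Proposition 3.2.** *Assume* (1.3). *Let each $W_i$ take finitely many values, and let $T>0$ satisfy $\ell(T)\ge2$. There is a randomised rule that inspects $W_1,\dots,W_n$ in turn, either keeps or defers each of them, and has the following properties. Let $J$ be the set of deferred indices, and let $\mathcal F$ be the $\sigma$-algebra generated by $J$ and the values of the kept matrices. Then*

(i) *the matrices $W_i$ are conditionally independent given $\mathcal F$;*

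(ii) $\|\mathbf E[S\mid\mathcal F]\|<T$ *almost surely;*

(iii) $\mathbf E|J|\le1000\,kT^2e^{-\ell(T)}$.

*Proof.* Write $A_i=\mathbf EW_i$ and omit the indices with $A_i=0$. Put

$$\theta=\log(1+T/\lambda),\qquad d_\pm=e^{\pm\theta}-1,\qquad \alpha=\frac1{2\lambda},\qquad\kappa=\frac\lambda{2T^2},\qquad b_\pm=d_\pm\mp\theta+2\alpha .$$

Since $\ell(T)\le T^2/(2\lambda)$, we have $T^2\ge4\lambda\ge4$. Also $|d_\pm|\le T/\lambda$. Hence

$$\kappa\le1,\qquad \kappa|d_\pm|\le\tfrac12,\qquad\kappa d_\pm^2\le\alpha,\qquad 2\alpha\le b_-\le b_+ . \tag{3.1}$$

The decision at step $i$ will depend on $W_i$, on an independent uniform variable $U_i\in[0,1]$, and on the *record* of the earlier steps. The record contains the values of the kept matrices. For a deferred matrix it contains only the fact that it was deferred. Each complete record is therefore an event of the form $\bigcap_i\{(W_i,U_i)\in E_i\}$ with non-random sets $E_i$. This gives (i). It also shows that $W_i'=\mathbf E[W_i\mid\mathcal F]$ is determined by the record up to step $i$. Note that $0\preceq W_i'\preceq I$, and that $W_i'$ has mean $A_i$ given the earlier record.

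Define

$$H_j^\pm=\pm\theta\sum_{i\le j}(W_i'-A_i)-\theta TI+b_\pm\sum_{i>j}A_i,\qquad\Psi_j=\Phi(H_j^+)+\Phi(H_j^-).$$

The rule will maintain $H_j^\pm\prec0$, which for $j=n$ is (ii). Initially

$$H_0^\pm\preceq(\lambda b_+-\theta T)I=(1-\ell(T))I\prec0.$$

We repeatedly use the inequality $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. Here it gives

$$\Psi_0\le2k(e+1)e^{-\ell(T)}. \tag{3.2}$$

Fix a step $i$, condition on the earlier record, and abbreviate $W=W_i$, $W'=W_i'$, $A=A_i$. Put

$$K^\pm=H_{i-1}^\pm-\alpha A,\qquad \gamma_\pm=\operatorname{tr}(G(K^\pm)A),\qquad r_i=\gamma_++\gamma_-,\qquad q=16r_i/\kappa>0 .$$

By convexity,

$$\Phi(K^+)+\Phi(K^-)\le\Psi_{i-1}-\alpha r_i. \tag{3.3}$$

We define the rule so that $H_i^\pm\prec0$ and, conditionally on the earlier record,

$$\mathbf E\,\Phi(H_i^\pm)\le\Phi(K^\pm),\qquad\mathbf P\{i\in J\}\le2q. \tag{3.4}$$

*Case $q\ge1$.* Defer $W$ whatever its value. Then $W'=A$ and $H_i^\pm=H_{i-1}^\pm-b_\pm A\preceq K^\pm$, so (3.4) holds.

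*Case $q<1$.* Now $\gamma_\pm<1/16$. Inequality (2.1) with $s=2$ shows that $K^\pm+2A\prec0$ and

$$\Phi(K^\pm+2A)-\Phi(K^\pm)\le-\log\big(1-(e^2-1)\gamma_\pm\big)\le16\gamma_\pm .$$

Put $L^\pm=K^\pm-(d_\pm+\alpha)A$, so that $H_i^\pm=L^\pm\pm\theta W'$. Each $L^\pm$ has the form $K^\pm+sA$ with $s\le1$, and so is negative definite. A non-decreasing convex function satisfies $\varphi'(s)\le\varphi(2)-\varphi(0)$ for $s\le1$. Hence $\operatorname{tr}(G(L^\pm)A)\le16\gamma_\pm$. In terms of the positive linear functionals

$$\Gamma_\pm(B)=\operatorname{tr}(G(L^\pm)B),\qquad\Gamma=\Gamma_++\Gamma_-,$$

this gives $\Gamma(A)\le\kappa q$.

Defer $W$ on the event

$$E=\{\Gamma(W)>\kappa\}\cup\{U_i\le q\}.$$

By Markov's inequality, $q\le\mathbf P(E)\le2q$. Outside $E$ we have $\Gamma(W')=\Gamma(W)\le\kappa$. On $E$ we have $W'=\mathbf E[W\mid E]$, so $\Gamma(W')\le\Gamma(A)/\mathbf P(E)\le\kappa$. The variable $U_i$ is included precisely to secure this last bound.

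Thus $\Gamma_\pm(W')\le\kappa$ in every case. By (2.1) and (3.1), $H_i^\pm\prec0$ and

$$\Phi(H_i^\pm)\le\Phi(L^\pm)-\log\big(1-d_\pm\Gamma_\pm(W')\big)\le\Phi(L^\pm)+(d_\pm+\alpha)\Gamma_\pm(W').$$

The right-hand side has expectation $\Phi(L^\pm)+(d_\pm+\alpha)\Gamma_\pm(A)$. By the tangent inequality at $L^\pm$, this is at most $\Phi(K^\pm)$. So (3.4) holds again.

Since $\Psi_n\ge0$, relations (3.3) and (3.4) imply $\alpha\sum_i\mathbf Er_i\le\Psi_0$. Therefore

$$\mathbf E|J|\le\frac{32}\kappa\sum_i\mathbf Er_i\le\frac{32\,\Psi_0}{\alpha\kappa}=128\,T^2\Psi_0,$$

and (iii) follows from (3.2). □

*Proof of Theorem 3.1.* We may assume that each $W_i$ takes finitely many values. Indeed, the conditional expectations of $W_i$ with respect to increasing finite $\sigma$-algebras that generate $\sigma(W_i)$ satisfy (1.3) and converge to $W_i$. The lower bound passes to the limit because the ball in question is closed.

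Since $\ell'(s)=\log(1+s/\lambda)\ge s/(\lambda+s)$, we have

$$\ell(u)-\ell(s)\ge\frac{u^2-s^2}{2(\lambda+u)},\qquad0\le s\le u. \tag{3.5}$$

Let $T$ solve $T=t+5\sqrt{\lambda+T}$. Put $\Lambda=\lambda+T$ and $y=T/\sqrt\Lambda\ge5$. By (3.5), $\ell(T)\ge\ell(t)+5y/2\geq2$. So Proposition 3.2 applies, and

$$\mathbf E|J|\le k\Lambda\cdot1000\,y^2e^{-5y/2}\cdot e^{-\ell(t)}\le k\Lambda e^{-\ell(t)}. \tag{3.6}$$

Given $\mathcal F$, the deferred matrices are independent. By (ii), their conditional means satisfy $\sum_{i\in J}W_i'\preceq\sum_iW_i'\preceq\Lambda I$. Moreover,

$$S=\mathbf E[S\mid\mathcal F]+\sum_{i\in J}(W_i-W_i').$$

Proposition 2.3 now yields

$$\mathbf P\big\{\|S\|\le T+C_1\sqrt\Lambda\ \big|\ \mathcal F\big\}\ge e^{-|J|/\Lambda}. \tag{3.7}$$

By Jensen's inequality and (3.6), the expectation of the right-hand side is at least $\exp(-ke^{-\ell(t)})$. Finally, $\Lambda-5\sqrt\Lambda=\lambda+t$ implies $\sqrt\Lambda\le6\sqrt{\lambda+t}$. Hence $T+C_1\sqrt\Lambda\le t+C\sqrt{\lambda+t}$ with $C=6(5+C_1)$. □

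**Example 3.1.** *(Counting Kadison–Singer partitions)* Let vectors $u_i\in\mathbb R^k$ satisfy $\sum_iu_iu_i^\top=I$ and $|u_i|^2\le\delta$, and let $4C\sqrt\delta\le\varepsilon\le1$. Take $W_i=(1+\chi_i)u_iu_i^\top/(2\delta)$, $\lambda=1/(2\delta)$ and $t=\varepsilon\lambda/2$. Theorem 3.1 and (3.5) give

$$\mathbf P\Big\{\Big\|\sum_i\chi_iu_iu_i^\top\Big\|\le\varepsilon\Big\}\ge\exp\big(-k\,e^{-\varepsilon^2/(24\delta)}\big).$$

When all $|u_i|^2=\delta$, the bound supplied by (1.5) is $\exp(-C_0k\delta/\varepsilon^2)$.

**Example 3.2.** *(The shift is necessary)* Take a $d$-regular graph on $k$ vertices, $d\ge2$. To each edge $ab$ assign the matrix $\frac12(e_a+\chi e_b)(e_a+\chi e_b)^\top$, with its own sign $\chi$. Then (1.3) holds with $\lambda=d/2$, and $2S$ is a signed adjacency matrix. Its columns have length $\sqrt d$, so $\|S\|\ge\sqrt{\lambda/2}$ for every outcome.

**Example 3.3.** *(The trace cannot be replaced by the norm)* Index the coordinates by the $k=2^n$ subsets of $\{1,\dots,n\}$. Let $B_i$ be the diagonal projection onto the subsets that contain $i$, and put $W_i=(1+\chi_i)B_i/2$. Then $\|W_i\|\le1$ and one may take $\lambda=n/2$, but $\|S\|\ge\lambda/2$ for every outcome.

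## 4. Poisson design

Let $\Pi$ be a Poisson process on $X$ with a finite intensity measure $\mu$. For a measurable function $w$ with values in the symmetric $k\times k$ matrices, write $W(\nu)=\int w\,\mathrm d\nu$.

The process $\Pi$ is the limit in total variation, as $m\to\infty$, of $m$ independent trials, each of which produces a point with probability $\mu(X)/m$ and places it according to $\mu/\mu(X)$. Therefore Theorem 3.1 applies to $S=W(\Pi)-W(\mu)$ whenever $w\succeq0$, $\operatorname{tr}w\le1$ and $W(\mu)\preceq\lambda I$ with $\lambda\ge1$. For one-sided events, neither the shift nor the trace condition is needed.

**Theorem 4.1.** *Let $0\preceq w\preceq I$. For every symmetric $H$ and every real $\theta$,*

$$\mathbf E\,Z\big(H+\theta W(\Pi)\big)\ge Z\big(H+(e^\theta-1)W(\mu)\big). \tag{4.1}$$

*In particular, for any $\lambda>0$,*

$$\mathbf P\{W(\Pi)\prec(\lambda+t)I\}\ge(1-e^{-\ell(t)})^k\qquad\text{if }W(\mu)\preceq\lambda I\text{ and }t>0,$$

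$$\mathbf P\{W(\Pi)\succ(\lambda-t)I\}\ge(1-e^{-\ell(-t)})^k\qquad\text{if }W(\mu)\succeq\lambda I\text{ and }0<t<\lambda .$$

*Proof.* Assume that $a=\mu(X)>0$, and put $A=W(\mu)/a$ and $d=e^\theta-1$. Let $K\prec0$ and $\gamma=\operatorname{tr}(G(K)A)$. Since $Z(K)G(K)\preceq I$, we have $Z(K)\gamma\le k$. Hence (2.1) gives

$$Z\big(K-\tfrac{ad}mA\big)\ge Z(K)\big(1+\tfrac{ad}m\gamma\big)-O(m^{-2}),\qquad \int Z(K+\theta w)\,\mathrm d\mu\ge aZ(K)(1-d\gamma).$$

Here and below the error terms are uniform in $K$. The first inequality also shows that subtracting $\frac{ad}mA$ from any symmetric matrix lowers $Z$ by at most $O(m^{-1})$.

Let $\Pi'$ be a Poisson process with intensity $\mu/m$. Retaining only the outcomes with at most one point, we obtain

$$\mathbf E\,Z\big(K+\theta W(\Pi')-\tfrac{ad}mA\big)\ge e^{-a/m}Z(K)\Big(1+\frac{ad}m\gamma+\frac am(1-d\gamma)\Big)-O(m^{-2})=Z(K)-O(m^{-2}).$$

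The resulting inequality is trivial if $Z(K)=0$, so it holds for all symmetric $K$. Represent $\Pi$ as a superposition of $m$ independent copies of $\Pi'$, and apply the inequality $m$ times starting from $K=H+dW(\mu)$. Letting $m\to\infty$ gives (4.1).

For the two probability bounds take $\theta=\log(1\pm t/\lambda)$ and $H=-\theta(\lambda\pm t)I$. Then $H+dW(\mu)\preceq-\ell(\pm t)I$, while $Z(H+\theta W(\Pi))$ is at most the indicator of the relevant event. □

**Remark 4.1.** Put $H=0$ in (4.1), divide by $|\theta|^k$ and let $\theta\uparrow0$. The two sides tend to $\mathbf E\det W(\Pi)$ and $\det W(\mu)$. For $w$ of rank one these are equal by (1.2), so the identity of [16] is a limiting case of equality in (4.1).

Return to the model (1.1). Let $\xi$ be a $D$-optimal measure with finite support, which exists by Carathéodory's theorem. Call a design $\nu$ *$\varepsilon$-accurate* if

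$$(1-\varepsilon)\,nM(\xi)\preceq M(\nu)\preceq(1+\varepsilon)\,nM(\xi).$$

Such a design has efficiency at least $1-\varepsilon$ relative to $n\xi$ for every increasing, positively homogeneous criterion. Write $h(\varepsilon)=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon$.

**Corollary 4.2.** *Let $0<\varepsilon\le1$ and $\lambda=n/k\ge2C^2/\varepsilon^2$, where $C$ is the constant of Theorem 3.1. Put*

$$p=\exp\big(-\lambda h(\varepsilon)+C\varepsilon\sqrt{2\lambda}\,\big).$$

(i) *The Poisson design with intensity $n\xi$ is $\varepsilon$-accurate with probability at least $e^{-kp}$. The same holds for a sample of $n$ independent points from $\xi$.*

(ii) *The independent sample can be made $\varepsilon$-accurate with probability one by moving, on average, at most $2pn$ of its points. The decision to keep a point is taken when it arrives, and the remaining points are placed at the end.*

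*Proof.* Put

$$w(x)=k^{-1}M(\xi)^{-1/2}f(x)^\top f(x)M(\xi)^{-1/2}.$$

The Kiefer–Wolfowitz theorem states that $f(x)M(\xi)^{-1}f(x)^\top\le k$ on $X$, that is, $\operatorname{tr}w\le1$. Also $W(n\xi)=\lambda I$, and $\nu$ is $\varepsilon$-accurate exactly when $\|W(\nu)-\lambda I\|\le\varepsilon\lambda$.

Take $t=\varepsilon\lambda-C\sqrt{2\lambda}\in[0,\lambda]$. Then $t+C\sqrt{\lambda+t}\le\varepsilon\lambda$. Since $\ell(\varepsilon\lambda)=\lambda h(\varepsilon)$ and $\ell'\le\varepsilon$ on $[0,\varepsilon\lambda]$, we also have $e^{-\ell(t)}\le p$. So (i) follows from Theorem 3.1.

For (ii), apply the rule of Proposition 3.2 to $W_i=w(x_i)$, with $T$ as in the proof of Theorem 3.1. The conditional probability in (3.7) is positive, so some placement of the deferred points is $\varepsilon$-accurate. Since $T\le\lambda$, (3.6) bounds their expected number by $2k\lambda p=2pn$. □

**Example 4.1.** *(The saturated model and optimality)* In the saturated model $W(\Pi)=\operatorname{diag}(N_1,\dots,N_k)$, where the $N_j$ are independent Poisson variables with mean $\lambda\ge1$. Fix $t\ge0$ and put $\Lambda=\lambda+t$. The bound $m!\le e\sqrt m\,(m/e)^m$ gives

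$$\mathbf P\{N_1=m\}\ge\frac{e^{-\ell(m-\lambda)}}{e\sqrt m},\qquad m\geq1.$$

The interval $(\Lambda,\Lambda+2\sqrt\Lambda]$ contains at least $\sqrt\Lambda$ integers, none larger than $3\Lambda$. Summing over them and then using (3.5), we find

$$\mathbf P\{N_1>\lambda+t\}\ge\tfrac15e^{-\ell(t+2\sqrt\Lambda)}\ge e^{-\ell(t+6\sqrt\Lambda)}.$$

By independence,

$$\mathbf P\{\|W(\Pi)-\lambda I\|\le t\}\le\exp\big(-k\,e^{-\ell(t+6\sqrt{\lambda+t})}\big).$$

This matches Theorem 3.1, up to the constant in the shift, for every $k$, $\lambda$ and $t$.

In the same model, any repair of an independent sample must move a point from each site that holds more than $(1+\varepsilon)\lambda$ points. As $k\to\infty$ with $\lambda$ fixed, the number of points at a site converges in law to $N_1$. Hence the rate $h(\varepsilon)$ cannot be increased in either part of Corollary 4.2.

## 5. Gaussian limit at high intensity

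If $w$ is bounded and $\Pi$ has intensity $a\mu$, then $(W(\Pi)-aW(\mu))/\sqrt a$ converges in law to a centred Gaussian matrix as $a\to\infty$. For Gaussian matrices the product bound holds with no structural assumptions.

In the diagonal case such a bound follows from Šidák's inequality [19]. For block diagonal matrices, a product over the blocks follows from the Gaussian correlation inequality, as used in [5]. The next theorem requires no block structure.

**Theorem 5.1.** *There is an absolute constant $C'$ such that every centred Gaussian symmetric $k\times k$ matrix $Y$ with $\|\mathbf EY^2\|\le\sigma^2$ satisfies*

$$\mathbf P\{\|Y\|\le(t+C')\sigma\}\ge\exp\big(-k\,e^{-t^2/2}\big),\qquad t\ge0 .$$

*Proof.* Take $\sigma=1$ and write $Y=\sum_ig_iA_i$, with independent standard normal $g_i$ and $\sum_iA_i^2\preceq I$. We need three known results.

First, by [20] (Sect. 4),

$$\mathbf E\operatorname{tr}e^{\theta Y}\le ke^{\theta^2/2},\qquad\mathbf P\{\|Y\|>t\}\le2ke^{-t^2/2}. \tag{5.1}$$

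Second, Royen's Gaussian correlation inequality [17] states that $\mathbf P\{Y\in D\cap D'\}\ge\mathbf P\{Y\in D\}\,\mathbf P\{Y\in D'\}$ for closed convex sets $D,D'$ that are symmetric about the origin. Apply it to $D$ and to the sublevel sets of the even part of a convex function $\psi\ge0$. If $D$ has positive probability, this gives

$$\mathbf E[\psi(Y)\mid Y\in D]\le\mathbf E\psi(Y). \tag{5.2}$$

Third, we use (1.5), which is contained in [3] (Th. 1.1). Replace each $B_i$ by $N$ copies of $B_i/\sqrt N$ and let $N\to\infty$. We obtain an absolute constant $c\ge1$ such that

$$\mathbf P\Big\{\Big\|\sum_i g_iB_i\Big\|\le c\Big\}\ge\exp\Big(-c\sum_i\operatorname{tr}B_i^2\Big)\qquad\text{whenever }\sum_iB_i^2\preceq I .$$

For an orthogonal projection $P$, let $B_i$ be the symmetric $2k\times2k$ matrix with zero diagonal blocks and off-diagonal blocks $PA_i$ and $A_iP$. Then $B_i^2=PA_i^2P\oplus A_iPA_i$, so

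$$\mathbf P\{\|PY\|\le c\}\ge\exp(-2c\operatorname{rank}P). \tag{5.3}$$

Put $F(x)=-k^{-1}\log\mathbf P\{\|Y\|\le x\}$. We claim that, with an absolute constant $C_2$,

$$F(t+C_2)\le384\,t\,\big(F(3t)+4c\,e^{-t^2/2}\big),\qquad t\ge1. \tag{5.4}$$

Let $r$ be the integer with $2^r\le t<2^{r+1}$. Divide $[0,1]$ into the *levels* $[1-2^{-q},1-2^{-q-1}]$ for $0\le q<r$, and $[1-2^{-r},1]$ for $q=r$. Cut level $q$ into steps of length $4^{-q}/256$. This gives points $0=s_0<\dots<s_m=1$ with $m\le384t$. Write $\delta_j=s_j-s_{j-1}$. The numbers $\sqrt{\delta_j}$ add up to $8$ on each level $q<r$, and to $16$ on the last level.

Let $\Delta_j$ be independent and distributed as $\sqrt{\delta_j}\,Y$, and put $Y_j=\Delta_1+\dots+\Delta_j$. Then $Y_m$ has the law of $Y$. Let $P_j$ be the spectral projection of $Y_{j-1}$ corresponding to the eigenvalues of modulus greater than $t\sqrt{s_{j-1}}$. In particular $P_1=0$. Define

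$$D_j=\big\{\Delta:\ \|\Delta\|\le3t\sqrt{\delta_j},\ \ \|P_j\Delta\|\le c\sqrt{\delta_j}\,\big\}.$$

The matrix $Y_{j-1}+(I-P_j)\Delta_j(I-P_j)$ is block diagonal with respect to $P_j$, and it differs from $Y_j$ by at most $2\|P_j\Delta_j\|$ in norm. So $\Delta_j\in D_j$ implies

$$\|Y_j\|\le\max\big(\|Y_{j-1}\|,\ t\sqrt{s_{j-1}}+3t\sqrt{\delta_j}\,\big)+2c\sqrt{\delta_j}.$$

If this happens for every $j$, then

$$\|Y_m\|\le\max_j\Big(t\sqrt{s_{j-1}}+3t\sqrt{\delta_j}+2c\sum_{l\ge j}\sqrt{\delta_l}\Big).$$

On the last level the bracket is at most $t+1+32c$. On a level $q<r$ we have $\sqrt{s_{j-1}}\le1-2^{-q}/4$ and $\sqrt{\delta_j}=2^{-q}/16$, so the bracket is at most

$$t-2^{r-q}/16+16c(r-q)+32c .$$

Both bounds are at most $t+C_2$ for an absolute constant $C_2$.

Let $\pi_j$ be the probability that $\Delta_j\in D_j$ given the earlier increments. By the correlation inequality and (5.3),

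$$-\log\pi_j\le kF(3t)+2c\operatorname{rank}P_j .$$

Let $\widetilde{\mathbf E}$ refer to the process in which each increment in turn is conditioned to lie in $D_j$. A change of measure and Jensen's inequality give

$$\mathbf P\{\Delta_j\in D_j\text{ for all }j\}=\widetilde{\mathbf E}\prod_j\pi_j\ge\exp\Big(\sum_j\widetilde{\mathbf E}\log\pi_j\Big).$$

The trace of the exponential is a convex function. By (5.2), we can therefore replace the conditioned increments by unconditioned ones, beginning with the last, without decreasing its expectation. Together with (5.1) this yields $\widetilde{\mathbf E}\operatorname{tr}e^{\theta Y_j}\le ke^{\theta^2s_j/2}$. Taking $\theta=\pm t/\sqrt{s_j}$, we get $\widetilde{\mathbf E}\operatorname{rank}P_{j+1}\le2ke^{-t^2/2}$. This proves (5.4).

Next we show that

$$F(t+C_2)\le1920\,c\,t\,e^{-t^2/2}\qquad\text{for all }t\ge t_0=\max(3,C_2). \tag{5.5}$$

By (5.1), this inequality holds for all sufficiently large $t$, depending on $k$. Suppose that it holds at $2t$, where $t\ge t_0$. Then

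$$F(3t)\le F(2t+C_2)\le3840\,c\,t\,e^{-2t^2}\le c\,e^{-t^2/2},$$

and (5.4) shows that it holds at $t$. Downward induction along $t,2t,4t,\dots$ proves (5.5).

Finally, choose an absolute constant $b\ge t_0$ such that $1920\,c\,y\,e^{-by/2}\le1$ for all $y\ge b$. For $t\ge0$ apply (5.5) at $y=t+b$. Since $y^2\ge t^2+by$, we obtain $F(t+b+C_2)\le e^{-t^2/2}$. □

**Remark 5.1.** *(Optimality and scope)*

1. If $Y$ is diagonal with independent standard normal entries, then $\mathbf P\{\|Y\|\le t\}\le\exp(-ke^{-(t+2)^2/2})$. So Theorem 5.1 is also optimal up to the value of the shift.

2. For series with random signs and arbitrary symmetric coefficients, under the hypotheses of (1.5) alone, we have not proved a product bound. The argument of Section 3 uses positivity and bounded traces, while that of the present section uses the Gaussian correlation inequality.
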